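# Model-Based Reinforcement Learning with Value Targets Is Efficient Only Near Linear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-targeted regression fits a transition model by predicting the values of next states. Ayoub et al. (2020) proposed it for general model families and proved regret $\tilde O(d\sqrt{H^3K})$ over $K$ episodes of length $H$ for linear mixtures of $d$ models. They conjectured that predicting the states themselves gains little in the worst case.

We prove a converse to their linear result. Suppose the dynamics are known except for the law of a disturbance, which belongs to an arbitrary family. At a fixed horizon, value targets give regret $B\sqrt K$ on all tasks only if the family is within $O(B/\sqrt K)$ of a linear mixture with $\mathrm{poly}(B,\log K)$ components. Up to polynomial changes in $B$ and logarithms, this condition is also sufficient. For a scalar linear system with uniform noise, value targets have regret $\tilde\Theta(K^{2/3})$, while next-state prediction has regret $\tilde O(\sqrt K)$. For Gaussian noise the gap in sample complexity is superpolynomial, and we find its exponent. Finally, no confidence set or planner built on the original unweighted loss can improve on $d\sqrt{H^3K}$.

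## 1 Introduction

A model-based reinforcement learning (RL) agent must decide what its model should predict. The classical choice is the next state. An alternative is to predict only the quantities used in planning (Farahmand et al., 2017; Grimm et al., 2020; Schrittwieser et al., 2020).

Ayoub et al. (2020) gave this alternative a regret analysis. Their algorithm, UCRL-VTR, plans optimistically among the models that predict past value estimates well. Its guarantee is stated for any model family, in terms of an eluder dimension, and is evaluated for linear mixtures. They suggest smoothly parametrized robots and queueing networks as applications. They also conjecture that, for worst-case regret, there is little to gain from predicting observations. Later work made a reweighted version minimax optimal for linear mixtures (Zhou et al., 2021; Zhou and Gu, 2022) and extended it to general families (Huang et al., 2024). This leaves the following question open:

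> *For which model families can a learner afford to look only at values?*

We answer it for systems driven by a disturbance of unknown law.

*(i)* Square-root regret on all tasks is possible essentially only for approximate linear mixtures. The lower bound holds for **every** family, and for every learner that ignores task-irrelevant features of the state. Such a learner pays for the dimension of the family's linear span, whereas next-state prediction pays only for its metric entropy.

*(ii)* Read family by family, the conjecture is false, even for a linear system with one unknown parameter. We give matching exponents for two standard families.

*(iii)* On linear mixtures, the factor $H^{3/2}$ in the original bound is forced by the loss function. Better confidence sets or planners cannot remove it.

Section 2 sets up the problem and Section 3 defines the learners. Section 4 states the general results, and Section 5 compares them with earlier work. Section 6 treats the examples and Section 7 concludes. Proofs are in the appendices.

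## 2 Problem Formulation

We consider time-homogeneous episodic MDPs with horizon $H\ge2$, played for $K$ episodes, and put $T=KH$. All spaces are standard Borel. The letters $c,C$ denote positive absolute constants.

Let $\mathcal Q$ be a known family of probability measures on a space $\mathcal X$. Each transition uses a fresh disturbance $x\sim\mu_*$, where $\mu_*\in\mathcal Q$ is unknown.

**Definition 1 (Task).** A task consists of a state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_\circ$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a Markov kernel $G(ds'|s,a,x)$, all known. Its model class is
$$P_\mu(ds'|s,a)=\int G(ds'|s,a,x)\,\mu(dx),\qquad \mu\in\mathcal Q .$$
The task is *observed* if $x$ can be recovered from $(s,a,s')$.

For example, $x$ may be the force acting on a robot or the vector of arrivals to a network. Write $V_{\mu,h}$ for the optimal value function of $P_\mu$ at stage $h$, with $V_{\mu,H+1}=0$. The regret of a learner is
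$$\mathbb E\sum_{k=1}^K\Big(V_{\mu_*,1}(s_\circ)-\sum_{h=1}^H r(s_h^k,a_h^k)\Big).$$

A *test* is a measurable function $v:\mathcal X\to[0,1]$. For a signed measure $\nu$, write $\nu v=\int v\,d\nu$ and $\|\nu\|=\sup_v|\nu v|$. On differences of probability measures this norm is the total variation distance. Let $L(\eta)=1+\log_2N(\eta)$, where $N(\eta)$ is the size of a smallest $\eta$-net of $\mathcal Q$.

**Definition 2 (Mixture Dimension).** $d_{\rm mix}(\epsilon)$ is the least $d\ge 1$ for which there are probability measures $\nu_1,\dots,\nu_d$ whose linear span is within distance $\epsilon$ of every $\mu\in\mathcal Q$.

If $\mu=\sum_j\theta_j\nu_j$, then $P_\mu=\sum_j\theta_jP_{\nu_j}$. So when $d_{\rm mix}(0)=d$, every task is a linear mixture model with $d$ components.

Our benchmark is next-state prediction. From $n$ disturbances, the minimum distance estimate over an $\eta$-net satisfies $\mathbb E\|\hat\mu-\mu_*\|\le3\eta+C\sqrt{L(\eta)/n}$ (Yatracos, 1985; Devroye and Lugosi, 2001). The value of any policy differs by at most $H^2\|\mu-\mu'\|$ between $P_\mu$ and $P_{\mu'}$. Hence, on every observed task, planning with $\hat\mu$ has regret at most
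$$CH\big(\sqrt{L(\eta)T}+\eta T\big).\tag{1}$$
For a Lipschitz family with $p$ bounded parameters, this is $\tilde O(H\sqrt{pT})$.

## 3 Learning from Value Targets

### 3.1 Value-Targeted Learners

Call a measurable map $\sigma$ on $\mathcal S$ an *abstraction* if both $r(s,a)$ and the law of $\sigma(s')$ under $G(\cdot|s,a,x)$ depend on $s$ only through $\sigma(s)$. This is bisimulation (Givan et al., 2003), holding for every disturbance.

**Definition 3 (Value-Targeted Learner).** A learner is value-targeted if, for every abstraction $\sigma$, the law of each of its actions depends on the states seen so far only through their images under $\sigma$.

Any function built from $r$ by Bellman backups and pointwise operations is a function of $\sigma(s)$. With ties broken in a fixed order, Definition 3 therefore covers UCRL-VTR. It also covers variants that use variance weights, bonuses, higher moments of the values, or many value functions at once. We study
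$$\mathfrak R=\sup_{\text{observed tasks}}\ \ \inf_{\text{value-targeted learners}}\ \ \sup_{\mu_*\in\mathcal Q}\ \text{regret}.$$

### 3.2 Loss-Based Learners

Given a model $\mu_k$ that supplies the targets, the loss of Ayoub et al. (2020) on episode $k$ is
$$\ell_k(\mu)=\sum_{h=1}^H\Big(\big\langle P_\mu(\cdot|s_h^k,a_h^k),V_{\mu_k,h+1}\big\rangle-V_{\mu_k,h+1}(s_{h+1}^k)\Big)^2 .$$

**Definition 4 (Loss-Based Learner).** Before episode $k$, a loss-based learner picks a deterministic policy and a model $\mu_k\in\mathcal Q$, by any randomized rule. Its only feedback consists of the following, for all $\mu,\mu'\in\mathcal Q$: the difference $\ell_k(\mu)-\ell_k(\mu')$, and the difference between the two models' predictions at each stage.

This feedback determines the least-squares estimate and the confidence set of UCRL-VTR, so that algorithm is loss-based.

### 3.3 UCRL-VTR on a Net

For upper bounds we run UCRL-VTR on a smallest $\eta$-net $\mathcal N\subset\mathcal Q$. Put $\iota=\log(2|\mathcal N|K)$, $\beta=2\iota+2T\eta^2$ and
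$$B_k=\Big\{\mu\in\mathcal N:\ \sum_{k'<k}\ell_{k'}(\mu)\le\min_{\mu'\in\mathcal N}\sum_{k'<k}\ell_{k'}(\mu')+H^2\beta\Big\}.$$
In episode $k$, the algorithm picks $\mu_k\in B_k$ maximizing $V_{\mu,1}(s_\circ)$ and follows the greedy policy $\pi_k$ of $P_{\mu_k}$. It is both value-targeted and loss-based.

## 4 Theoretical Analysis

Our main result makes no assumption on the family.

**Theorem 1 (Regret Lower Bound for Every Family).** Let $\epsilon\in(0,1]$ and
$$m(\epsilon)=\max\left\{\frac{d_{\rm mix}(\epsilon)}{L(\epsilon/2)},\ \sqrt{\frac{d_{\rm mix}(\epsilon)}{\log_2(20/\epsilon)}}\right\},$$
where the first term is read as zero if $L(\epsilon/2)=\infty$. If $m(\epsilon)\ge9$, then
$$\mathfrak R\ \ge\ cH\min\big\{\epsilon K,\ \sqrt{m(\epsilon)K}\big\}.$$

Suppose $\mathfrak R\le BH\sqrt K$ with $B\ge1$, and take $\epsilon$ to be a large constant times $B/\sqrt K$. The theorem places $\mathcal Q$ within $O(B/\sqrt K)$ of a mixture with $\tilde O(B^4)$ components. For a Lipschitz family with $p$ bounded parameters, $\tilde O(B^2p)$ components suffice.

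In the other direction, UCRL-VTR exploits approximate linearity, even when it holds only piecewise.

**Theorem 2 (Regret of UCRL-VTR Near Linear Mixtures).** Suppose $\mathcal Q$ is a union of $J$ subfamilies, each of mixture dimension at most $d$ at scale $w\in[0,1]$. On every task, the algorithm of Section 3.3 has regret at most
$$CH\sqrt{d\log(2dT)}\,\Big(\sqrt{JT\big(L(\eta)+\log K+T\eta^2\big)}+wT\Big).$$

For an exact mixture, this is the benchmark (1) multiplied by $\tilde O(\sqrt d)$. Together, the two theorems show that one number governs value-targeted learning.

**Corollary 3 (Characterization).** Let $D$ be the least integer $d\ge1$ with $d_{\rm mix}(\sqrt{d/K})\le d$, and let
$$M=\max\Big\{D\big/L\big(\tfrac1{2\sqrt K}\big),\ \sqrt{D/\log_2(20\sqrt K)}\Big\}.$$
Then
$$cH\sqrt{(M-9)_+\,K}\ \le\ \mathfrak R\ \le\ CH^2D\sqrt K\log T .$$
Moreover, if $\liminf_{K\to\infty}\mathfrak R/(H\sqrt K)\le B$, then $\mathcal Q$ lies exactly in the span of $O(1+B^2)$ of its members.

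Fix $H$ and ignore logarithms. Then $1+\mathfrak R/\sqrt K$ always lies between $D^{1/4}$ and $D$. For a Lipschitz family with $p$ bounded parameters it is also at least $\sqrt{D/p}$.

The last general result concerns the horizon.

**Theorem 4 (Regret Lower Bound for the Unweighted Loss).** Let $H\ge3$.

(a) Under the conditions of Theorem 1, there is an observed task on which every loss-based learner has worst-case regret at least $c\min\{\epsilon HK,\sqrt{m(\epsilon)H^3K}\}$.

(b) For every $d\ge2$ and $K$, there is a linear mixture of $d$ probability kernels, with weights in the simplex, on which every loss-based learner has worst-case regret at least
$$c\min\big\{HK,\ d\sqrt{H^3K}\big\}.$$

Part (b) matches Corollary 2 of Ayoub et al. (2020) in $d$, $H$ and $K$, up to logarithms. Reweighted regression achieves $\tilde O(dH\sqrt K+d^2H)$ (Zhou and Gu, 2022). Summing squared errors with equal weights therefore costs a factor $\sqrt H$, however the sum is used afterwards.

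## 5 Related Work

The lower bounds of Ayoub et al. (2020), Zhou et al. (2021) and Zhou and Gu (2022) each construct a linear mixture that is hard for all learners. They do not compare value targets with other feedback. Wan et al. (2024) relate MDPs with a finite exogenous variable to linear mixtures, and show that observing this variable saves a factor $\sqrt d$. In our terms, they study the family of all distributions on $d$ points.

The closest separation is that of Sun et al. (2019). They construct factored MDPs that are exponentially hard for learners who see states only through action values, and Definition 3 follows their idea of restricting the view of the state. Tu and Recht (2019) and Cheikhi and Russo (2024) compare particular model-free and model-based estimators in linear systems. Jiang (2024) gives counterexamples for the multi-step reward loss. Zhang et al. (2026) prove a lower bound for a class of optimistic algorithms in linear MDPs. These results concern specific families or algorithms. We know of no earlier lower bound for value targets that applies to every family, and of none for all algorithms using the unweighted loss.

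Several of our tools are borrowed. The mixture dimension is essentially an inverse Kolmogorov width (Pinkus, 1985). The biorthogonal systems of Appendix A are a special case of the star configurations used for lower bounds by Hanneke and Yang (2015) and Foster et al. (2020). Our contribution there is to find a large one in every family that is far from linear. The leave-one-out step is in the style of Clarkson (1995) and Gärtner and Welzl (2001).

The bandit lower bounds adapt standard arguments (Lattimore and Szepesvári, 2020), and the parity tests in Theorem 6 come from statistical query lower bounds (Kearns, 1998). The upper bounds combine the analysis of Ayoub et al. (2020) with the elliptical potential method (Abbasi-Yadkori et al., 2011), its misspecified form (Lattimore et al., 2020), and the truncation of Vakili et al. (2021).

## 6 Examples

### 6.1 A Scalar Linear System

Let $\xi$ be a sum of $\alpha\ge1$ independent uniform variables on $[0,1]$. Let $\mathcal Q$ consist of the laws of $\theta+\xi$ for $\theta\in[0,1]$. By (1), next-state prediction has regret $\tilde O(H\sqrt T)$.

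**Theorem 5.** With $\rho=\frac{\alpha+1}{2\alpha+1}$ and constants depending only on $\alpha$,
$$c_\alpha HK^{\rho}\le\mathfrak R\le C_\alpha HT^{\rho}\log T .$$
A lower bound of $c_\alpha T^\rho$ already holds for the system $s'=a+\theta+\xi$ on the real line, with a suitable finite action set and known reward $r(s)\in\{0,1\}$.

Uniform noise thus gives $K^{2/3}$, and triangular noise gives $K^{3/5}$. Value targets impose a nonparametric rate on a problem with one parameter.

### 6.2 Gaussian Noise

Let $\mathcal Q=\{N(\theta,I_p):\|\theta\|_2\le1\}$.

**Theorem 6.** For every integer $l\ge1$ with $\binom pl\ge4$,
$$cH\min\Big\{(3l)^{-l/2}K,\ \sqrt{\tbinom plK}\Big\}\le\mathfrak R\le CH\Big((l/3)^{-l/2}\,T+\sqrt{p\tbinom{p+l}{l}T}\,\log T\Big).$$

Fix $H$, and let $K_\epsilon(p)$ be the least $K$ with $\mathfrak R\le\epsilon K$. In each bound, choose $l$ at the point where the first term crosses a constant multiple of $\epsilon K$. Both choices satisfy $\frac l2\log l\sim\log(1/\epsilon)$. Letting first $p\to\infty$ and then $\epsilon\to0$ gives
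$$K_\epsilon(p)=p^{\,(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}.$$
Next-state prediction needs only $\tilde O(p/\epsilon^2)$ episodes. In particular, value-targeted learners admit no regret bound of the form $\mathrm{poly}(p,H)K^{1-\delta}$ with fixed $\delta>0$.

## 7 Conclusions

For systems driven by a disturbance of unknown law, the linear mixture case of Ayoub et al. (2020) is essentially the only one in which value targets give square-root regret on all tasks. Features of the state that are irrelevant for acting can be the ones that identify the model.

Our lower bounds are worst-case over tasks, and the hard task depends on $K$. A particular task may be much easier. Corollary 3 determines the regret only up to a polynomial in $D$, and we do not know whether its exponent $1/4$ can be raised to $1/2$. Theorem 4 does not apply to learners that reweight transitions or use observed returns.

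## A Proof of Theorem 1

We find many members of $\mathcal Q$, each detected by its own test and by none of the others. We then make these tests the actions of a task.

### A.1 Biorthogonal Systems

An *$\epsilon$-biorthogonal system of size $m$* consists of $\mu_0,\dots,\mu_m\in\mathcal Q$ and tests $v_1,\dots,v_m$ such that
$$(\mu_j-\mu_0)v_j\ge\epsilon,\qquad(\mu_i-\mu_0)v_j=0\quad(i\ne j).$$

**Lemma 7.** Let $\epsilon\in(0,1]$, and suppose no $\epsilon$-biorthogonal system has size greater than the integer $b\ge0$. Then
$$L(3\epsilon)\le(2b+1)\log_2(5/\epsilon),\qquad d_{\rm mix}(4\epsilon)\le(2b+1)L(3\epsilon).$$

*Proof.* **Step 1: far points have their own tests.** In a finite list of members of $\mathcal Q$, call an entry *far* if its distance from the affine hull of the other entries is at least $\epsilon$. Let $\mu_j$ be far and let $\mu_0$ be another entry.

Work in $L^1(\lambda)$, where $\lambda$ is the sum of the entries. On measures of total mass zero, $\|\cdot\|$ is half the $L^1$ norm. So $\mu_j-\mu_0$ has $L^1$ distance at least $2\epsilon$ from $\mathrm{span}\{\mu_i-\mu_0:i\ne j\}$. By the Hahn–Banach theorem, some $g$ with $|g|\le1$ annihilates this span and satisfies $(\mu_j-\mu_0)g\ge2\epsilon$. Take $v_j=(1+g)/2$.

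Thus $m$ far entries and one further entry form an $\epsilon$-biorthogonal system of size $m$. In particular, a list of length $2b+2$ has at most $b$ far entries.

**Step 2: a small sample nearly spans half of any finite set.** Let $\mathcal M\subset\mathcal Q$ be finite and nonempty. Draw $2b+2$ entries independently and uniformly from $\mathcal M$. By symmetry, the last entry is far with probability at most $b/(2b+2)<1/2$. Hence there are $2b+1$ members whose affine hull is within $\epsilon$ of more than half of $\mathcal M$.

**Step 3: entropy.** Suppose the points of $\mathcal M$ are more than $3\epsilon$ apart. Replace each point covered in Step 2 by a nearest point of the affine hull. The new points are more than $\epsilon$ apart, and they lie in a ball of radius $2$ in an affine space of dimension at most $2b$. Comparing volumes, there are at most $(5/\epsilon)^{2b}$ of them. So $|\mathcal M|\le2(5/\epsilon)^{2b}$. A maximal such set is a $3\epsilon$-net, and the first inequality follows because $\log_25>2$.

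**Step 4: mixture dimension.** Apply Step 2 to a smallest $3\epsilon$-net, remove the covered points, and repeat. Nothing remains after at most $L(3\epsilon)$ rounds. The span of all selected members is within $\epsilon$ of every point of the net, and so within $4\epsilon$ of every point of $\mathcal Q$. ∎

### A.2 Two Bandit Lower Bounds

In a *bandit of precision $n$*, each arm $a$ has an unknown payoff $t_a\in[-1/4,1/4]$. Pulling it yields an independent observation with law $\nu_{t_a}$, where the known laws $\nu_t$ satisfy
$$1-\int\sqrt{d\nu_t\,d\nu_{t'}}\le(t-t')^2/n .$$
The laws $\mathrm{Bernoulli}(1/2+t)$ have precision $1$, since the square root is $1$-Lipschitz on $[1/4,3/4]$.

**Lemma 8.** Consider any learner making $K$ pulls in a bandit of precision $n$.

(a) Let there be $m$ arms, and let $0<\gamma\le\min\{\frac14,\frac18\sqrt{mn/K}\}$. In environment $i\in\{0,\dots,m\}$, let $t_j=\gamma\mathbb 1\{i=j\}$. For some $i\ge1$, with probability at least $1/4$ in environment $i$, arm $i$ is pulled at most $2K/m$ times. If $m\ge4$, the regret there is at least $\gamma K/8$.

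(b) Let the arms be $a\in\{\pm1\}^d$, with $t_a=\langle a,\theta\rangle$. For some $\theta$ with $\|\theta\|_\infty\le1/(4d)$, the regret is at least $\frac1{12}\min\{K,d\sqrt{nK}\}$.

*Proof.* Compare two environments $t,t'$ in an experiment where the observed pulls $A_k$ satisfy $\sum_k(t_{A_k}-t'_{A_k})^2/n\le\zeta<1$ on every history. Put $z_a=\int\sqrt{d\nu_{t_a}d\nu_{t'_a}}$. The Hellinger affinity of the two laws of the history equals $\tilde{\mathbb E}\prod_kz_{A_k}$, where under $\tilde{\mathbb E}$ arm $a$ has observation law $\sqrt{d\nu_{t_a}d\nu_{t'_a}}/z_a$. This affinity is at least $1-\zeta$. The total variation distance is therefore at most $\sqrt{2\zeta}$.

(a) In environment $0$, some arm $i$ is pulled at most $K/m$ times on average. With probability at least $1/2$, it is pulled at most $N=\lfloor2K/m\rfloor$ times. This event is determined by the experiment that stops when arm $i$ is selected for the $(N+1)$st time, before the observation. For environments $0$ and $i$, that experiment has $\zeta=N\gamma^2/n\le1/32$. So the probability of the event changes by at most $1/4$. If $m\ge4$, the event implies at least $K/2$ suboptimal pulls.

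(b) Draw $\theta$ uniformly from $\{\pm\Delta\}^d$, with $\Delta=\min\{\frac1{4d},\frac16\sqrt{n/K}\}$. Two parameters that differ in one coordinate give $\zeta=4K\Delta^2/n\le1/9$, and hence total variation at most $1/2$. So each coordinate of each action has the wrong sign with probability at least $1/4$. Each wrong sign costs $2\Delta$, and the average regret is at least $d\Delta K/2$. ∎

### A.3 The Task

Given an $\epsilon$-biorthogonal system and $0<\gamma\le\epsilon/4$, define
$$f_j(x)=\gamma\,\frac{v_j(x)-\mu_0v_j}{(\mu_j-\mu_0)v_j}.\qquad\text{Then }|f_j|\le\tfrac14\text{ and }\mu_if_j=\gamma\mathbb 1\{i=j\}.\tag{2}$$

**Lemma 9.** If $\mathcal Q$ has an $\epsilon$-biorthogonal system of size $m\ge4$, then $\mathfrak R\ge\frac{H-1}{64}\min\{\epsilon K,\sqrt{mK}\}$.

*Proof.* Take $\gamma=\min\{\epsilon/4,\sqrt{m/K}/8\}$. The states are $s_\circ$, with reward $0$, and the pairs $(x,b)\in\mathcal X\times\{0,1\}$, with reward $b$. At $s_\circ$, action $j\in\{1,\dots,m\}$ and disturbance $x$ lead to $(x,b)$, where $b\sim\mathrm{Bernoulli}(1/2+f_j(x))$. From $(x,b)$, every action leads to $(x',b)$, where $x'$ is the new disturbance.

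This task is observed. The map that fixes $s_\circ$ and sends $(x,b)$ to $b$ is an abstraction. In each episode, a value-targeted learner therefore chooses $j$ and can use only the bit $b\sim\mathrm{Bernoulli}(1/2+\mu_*f_j)$. The value of action $j$ is $(H-1)(1/2+\mu_*f_j)$. Apply Lemma 8(a) with $n=1$. ∎

### A.4 Completing the Proof

If $\epsilon/4$-biorthogonal systems of every size exist, apply Lemma 9 with size $\max\{4,K\}$. Otherwise, let $b$ be the largest size. Lemma 7 and $L(3\epsilon/4)\le L(\epsilon/2)$ give $2b+1\ge m(\epsilon)$. Since $m(\epsilon)\ge9$, we have $b\ge4$ and $b\ge m(\epsilon)/3$. Lemma 9 finishes the proof. ∎

## B Proofs of Theorem 2 and Corollary 3

### B.1 The Confidence Sets

Index transitions by $t=(k,h)$, and define the test
$$v_t(x)=\frac1H\int G(ds'|s_h^k,a_h^k,x)\,V_{\mu_k,h+1}(s').$$
Put $e_t(\mu)=(\mu-\mu_*)v_t$ and $Z_t=V_{\mu_k,h+1}(s_{h+1}^k)/H-\mu_*v_t$. Given the past, $Z_t$ has mean zero and lies in an interval of length one. With sums over the transitions before episode $k$, let
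$$S_k(\mu)=\sum_te_t(\mu)^2,\qquad X_k(\mu)=\frac1{H^2}\sum_{k'<k}\big(\ell_{k'}(\mu)-\ell_{k'}(\mu_*)\big)=S_k(\mu)-2\sum_te_t(\mu)Z_t .$$
By Hoeffding's lemma, $\mathbb E\exp\big(\pm2\sum_te_t(\mu)Z_t-S_k(\mu)/2\big)\le1$. By Markov's inequality and a union bound, the event
$$\mathcal E_k=\big\{|X_k(\mu)-S_k(\mu)|\le S_k(\mu)/2+\iota\ \text{ for all }\mu\in\mathcal N\big\}$$
has probability at least $1-1/K$.

Let $\bar\mu\in\mathcal N$ be within $\eta$ of $\mu_*$. On $\mathcal E_k$ we have $X_k(\bar\mu)\le\frac32T\eta^2+\iota$ and $\min_{\mathcal N}X_k\ge-\iota$, so $\bar\mu\in B_k$. Also $S_k(\mu_k)/2\le X_k(\bar\mu)+\beta+\iota\le2\beta$. Hence, on $\mathcal E_k$,
$$V_{\mu_k,1}(s_\circ)\ge V_{\mu_*,1}(s_\circ)-H^2\eta,\qquad S_k(\mu_k)\le4\beta.\tag{3}$$

### B.2 The Regret Decomposition

Condition on the history before episode $k$. Write $e_h=e_{(k,h)}(\mu_k)$ and $W_k=\min\{1,\sum_h|e_h|\}$. Let $\delta_h=(V_{\mu_k,h}-V^{\pi_k}_h)(s_h^k)/H$, where $V^{\pi_k}$ is the true value of $\pi_k$. Then $\delta_h\le1$ and $\delta_{H+1}=0$. The Bellman equations give $\delta_h=e_h+\mathbb E[\delta_{h+1}\mid s_1^k,\dots,s_h^k]$.

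Let $\tau$ be the first $h$ with $\sum_{h'\le h}|e_{h'}|>1$, or $H+1$ if there is none. Since $e_h$ is determined by $s_h^k$, this is a stopping time. Therefore
$$\delta_1=\mathbb E\Big[\sum_{h<\tau}e_h+\delta_\tau\Big]\le2\,\mathbb EW_k .$$
The event $\mathcal E_k$ is determined before episode $k$. Combining the last display with (3),
$$\text{regret}\le H+H\eta T+2H\,\mathbb E\sum_{k}\mathbb 1\{\mathcal E_k\}W_k.\tag{4}$$

**Lemma 10.** Let $I$ be a set of episodes in which $\mathcal E_k$ holds, and let $T_I=H|I|$. Suppose vectors $\psi_k,\phi_t$ in a Hilbert space satisfy
$$\|\psi_k\|^2\le\beta,\qquad|e_t(\mu_k)-\langle\psi_k,\phi_t\rangle|\le w$$
for all $k\in I$ and all transitions $t$ of episodes in $I$. With $\Gamma=\log\det(\mathrm{Id}+\sum_t\phi_t\phi_t^\top)$,
$$\sum_{k\in I}W_k\le wT_I+\sqrt{2(9\beta+2w^2T_I)\,T_I\,\Gamma}.$$

*Proof.* Let $\Sigma_k$ be the identity plus the sum of $\phi_t\phi_t^\top$ over the episodes of $I$ before $k$. Put $u_k=\sum_h\|\phi_{(k,h)}\|^2_{\Sigma_k^{-1}}$ and $A=9\beta+2w^2T_I\ge1$. By (3), $\|\psi_k\|_{\Sigma_k}^2\le A$. By Cauchy–Schwarz,
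$$W_k\le wH+\sqrt{AH\min\{1,u_k\}}.$$
Adding episode $k$ multiplies $\det\Sigma_k$ by at least $1+u_k$. Since $\min\{1,u\}\le2\log(1+u)$, we get $\sum_{k\in I}\min\{1,u_k\}\le2\Gamma$. Apply Cauchy–Schwarz again. ∎

### B.3 Proof of Theorem 2

Assign each model to one subfamily containing it. Fix a subfamily, and let $I$ be the set of episodes in which $\mathcal E_k$ holds and $\mu_k$ is assigned to it.

The mixture components of this subfamily, together with $\mu_*$, span a space of dimension $d'\le d+1$. By Auerbach's lemma, this space has a basis $\nu_1,\dots,\nu_{d'}$ of unit vectors whose coordinate functionals have norm one. For $k\in I$, choose $\tilde\mu_k$ in the space within $w$ of $\mu_k$. The coordinate vector $z_k$ of $\tilde\mu_k-\mu_*$ lies in $[-2,2]^{d'}$.

Lemma 10 applies with $\psi_k=z_k/(2\sqrt{d'})$ and $\phi_t=2\sqrt{d'}\,(\nu_iv_t)_{i\le d'}$. Here $\Gamma\le\bar\Gamma:=(d+1)\log(1+4(d+1)T)$. Summing over the $J$ subfamilies gives
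$$\sum_k\mathbb 1\{\mathcal E_k\}W_k\le wT+\sqrt{18\beta JT\bar\Gamma}+2wT\sqrt{\bar\Gamma}.$$
Substitute this into (4). ∎

### B.4 Proof of Corollary 3

Since $d_{\rm mix}(1)=1$, we have $D\le K$. Put $w=\sqrt{D/K}$. Every member of $\mathcal Q$ is within $w$ of a space of dimension at most $D$, so the volume comparison in Lemma 7 gives $N(3w)\le(5/w)^D$. Theorem 2 with $J=1$, $d=D$ and $\eta=3w$ gives the upper bound.

For the lower bound, assume $M>9$ and note that $D\ge M$. Put $\epsilon=\sqrt{(D-1)/K}\in[K^{-1/2},1]$. By minimality of $D$, we have $d_{\rm mix}(\epsilon)\ge D$, so $m(\epsilon)\ge M$. Also $\epsilon K\ge\sqrt{(M-9)K}$. Apply Theorem 1.

Finally, by Step 1 of Lemma 7, any $m+1$ linearly independent members form an $\epsilon$-biorthogonal system for some $\epsilon>0$. If $m\ge4$, Lemma 9 gives $\liminf_K\mathfrak R/(H\sqrt K)\ge\sqrt m/128$. ∎

## C Proof of Theorem 4

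Each episode will contain many informative transitions with small noise and one transition with large noise. In the summed loss, the noise of that one transition hides the others.

### C.1 The Task

Let $(f_a)_{a\in\mathcal A}$ be functions from $\mathcal X$ to $[-1/4,1/4]$. Put
$$n=\lfloor(H-1)/2\rfloor\ge H/4,\qquad n'=H-1-n\ge n,\qquad\kappa=\frac1{2\sqrt n}.$$
Let $q(u)=4\sin^2(2\pi u)$ on $[0,1/2]$, and $q=0$ elsewhere. This is a density with mean $1/4$.

The initial state has reward $0$. The action $a$ taken there is stored in the state, and later actions have no effect. At each stage $h\le n+1$, the disturbance $x$ produces a bit $b_h\sim\mathrm{Bernoulli}(1/2+f_a(x))$.

- For $h\le n$, the next state is $(a,h+1,b_h,x)$, with reward $b_h$.
- For $h=n+1$, the next state is $(u,x)$, with reward $u=\omega+\kappa b_{n+1}\in[0,1]$. Here $\omega\sim q$ is independent.
- After that, $u$ stays fixed and $x$ is refreshed, so the reward $u$ is collected $n'$ times.

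The task is observed and time-homogeneous. Under $\mu$, the bits are independent $\mathrm{Bernoulli}(1/2+\mu f_a)$ variables. The value of action $a$ is $(n+n'\kappa)\,\mu f_a$ plus a constant.

### C.2 What the Loss Reveals

Whichever model supplies the targets, the target at stage $h\le n$ is $b_h$ plus a known constant, and the target at stage $n+1$ is $n'u$. Later targets are predicted exactly by all models. So for a candidate $\mu$ with $t=\mu f_a$,
$$\ell_k(\mu)=\sum_{h\le n}\big(\tfrac12+t-b_h\big)^2+n'^2\big(\tfrac14+\kappa(\tfrac12+t)-u\big)^2 .$$
The coefficient of $t^2$ is deterministic. The coefficient of $t$ is a known affine function of
$$U=u+\frac1{n'^2\kappa}\sum_{h\le n}b_h=\omega+\sum_{h\le n+1}c_hb_h,\qquad\text{where}\quad\sum_hc_h=\kappa+\frac n{n'^2\kappa}\le\frac5{2\sqrt n}.$$
The constant term cancels in loss differences, and prediction differences depend only on $a$. The learner's feedback is therefore a function of $(a,U)$.

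**Lemma 11.** Let $\nu_t$ be the law of $U$ when the bits are $\mathrm{Bernoulli}(1/2+t)$, with $|t|\le1/4$. These laws have precision $n/250$.

*Proof.* Let $q_z=q(\cdot-z)$. The function $\sqrt q$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $2\pi$. Hence $\|\sqrt q-\sqrt{q_z}\|_2\le2\pi|z|$.

Let $g_t=(\frac12-t)q+(\frac12+t)q_z$. Then $g_t\ge(\sqrt q+\sqrt{q_z})^2/8$, so wherever $q+q_z>0$,
$$|\sqrt{g_t}-\sqrt{g_{t'}}|=\frac{|t-t'|\,|q-q_z|}{\sqrt{g_t}+\sqrt{g_{t'}}}\le\sqrt2\,|t-t'|\,|\sqrt q-\sqrt{q_z}| .$$
Now change the parameter of the bits from $t$ to $t'$ one at a time, using this bound with $z=c_h$. Adding the other, independent, summands cannot increase Hellinger distance. By the triangle inequality,
$$\|\sqrt{\nu_t}-\sqrt{\nu_{t'}}\|_2\le2\sqrt2\,\pi|t-t'|\sum_hc_h\le5\sqrt2\,\pi|t-t'|/\sqrt n .$$
One minus the affinity is half the square of the left side, and $25\pi^2<250$. ∎

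### C.3 Completing the Proof

A loss-based learner thus faces a bandit of precision $n/250$ with payoffs $\mu_*f_a$. Its regret in the MDP is at least $n$ times its bandit regret.

For (a), take the biorthogonal system from Section A.4 and the functions (2). Choose $\gamma$ as large as (2) and Lemma 8(a) allow, and apply that lemma.

For (b), let $d_0=\lfloor d/2\rfloor$. Let $\mathcal Q$ be all distributions on $\{1,\dots,d_0\}\times\{\pm1\}$. The model class is the convex hull of $2d_0$ probability kernels; repeat one of them if $d$ is odd. For $a\in\{\pm1\}^{d_0}$ and $\|\theta\|_\infty\le1/(4d_0)$, put
$$f_a(i,y)=\frac{a_iy}4,\qquad\mu_\theta(i,y)=\frac{1+4d_0\theta_iy}{2d_0}.$$
Then $\mu_\theta f_a=\langle a,\theta\rangle$. Lemma 8(b) gives regret at least $\frac n{12}\min\{K,d_0\sqrt{nK/250}\}$. ∎

## D Proofs for the Examples

### D.1 Proof of Theorem 5

**Lower bound.** On $[0,1]$, the density of $\theta+\xi$ is $(x-\theta)_+^{\alpha-1}/(\alpha-1)!$, where $y_+^0$ means $\mathbb 1\{y>0\}$. Split $[0,1]$ into $m$ equal cells with midpoints $\theta_1,\dots,\theta_m$. Put $\theta_0=0$, and let $\mu_i$ be the law of $\theta_i+\xi$.

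On $[-1/2,1/2]$, subtract from $y_+^{\alpha-1}$ its $L^2$ projection onto the polynomials of degree less than $\alpha$. The result is bounded and nonzero. Scale it by a positive constant to get $g$ with $|g|\le1$, and set $g=0$ outside the interval. Define
$$v_j(x)=\tfrac12+\tfrac12\,g\big(m(x-\theta_j)\big).$$
For $i\ne j$, the density of $\mu_i$ on cell $j$ is a polynomial of degree less than $\alpha$, so $\mu_iv_j=1/2$. A change of variables gives $\mu_jv_j=1/2+\epsilon$, where $\epsilon=c_\alpha m^{-\alpha}$. Apply Lemma 9 with $m=\max\{4,\lceil K^{1/(2\alpha+1)}\rceil\}$.

**The system on the real line.** Take $m=\max\{8,\lceil T^{1/(2\alpha+1)}\rceil\}$, and take $\gamma=\min\{\epsilon/4,\sqrt{m/T}/8\}$ in (2). For finitely many atomless probability measures and any test, some indicator function has the same integral as the test under each of them (Dvoretzky et al., 1951). So there are sets $A_j\subset[0,\alpha+1]$ with $\mu_i(A_j)=1/2+\gamma\mathbb 1\{i=j\}$.

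Use the actions $a_j=j(\alpha+2)$, and let $r$ be the indicator of $\bigcup_j(a_j+A_j)$. The next state does not depend on the current one, so $\sigma=r$ is an abstraction. A value-targeted learner therefore makes $T$ pulls of a Bernoulli bandit, and all but the last pull of each episode count towards its reward.

By Lemma 8(a), for some $i$, with probability at least $1/4$ under $\mu_i$, arm $i$ is pulled at most $T/4$ times. At least $K(H-1)-T/4\ge T/4$ counted pulls are then suboptimal. The regret is at least $\gamma T/16\ge c_\alpha T^\rho$.

**Upper bound.** For any test $v$, the function $F(\theta)=\mathbb Ev(\theta+\xi)$ has a Lipschitz derivative of order $\alpha-1$. Almost everywhere, $F^{(\alpha)}$ equals the $\alpha$th unit difference of $v$, so $|F^{(\alpha)}|\le2^\alpha$.

Split $[0,1]$ into $J$ equal intervals. On each, Lagrange interpolation at $\alpha$ nodes approximates $F$ to within $2^\alpha J^{-\alpha}/\alpha!\le2J^{-\alpha}$. The interpolation weights do not depend on $v$. So each of the $J$ subfamilies has mixture dimension at most $\alpha$ at scale $w=2J^{-\alpha}$.

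The family is $1$-Lipschitz in $\theta$, so $L(1/T)=O(\log T)$. Apply Theorem 2 with $\eta=1/T$ and $J=\lceil T^{1/(2\alpha+1)}\rceil$. ∎

### D.2 Proof of Theorem 6

**Lower bound.** Let $\mu_0=N(0,I_p)$. For each set $S$ of $l$ coordinates, let
$$\mu_S=N(\mathbb 1_S/\sqrt l,\,I_p),\qquad v_S(x)=\frac12+\frac12\prod_{i\in S}\mathrm{sign}(x_i).$$
Under $\mu_0$, and under $\mu_{S'}$ for $S'\ne S$, one of the independent factors has mean zero. So $v_S$ has mean $1/2$ under these laws.

Let $\Phi$ be the standard normal distribution function. By concavity, $2\Phi(y)-1\ge0.68y$ on $[0,1]$. Hence
$$(\mu_S-\mu_0)v_S=\tfrac12\big(2\Phi(l^{-1/2})-1\big)^l\ge\tfrac12(3l)^{-l/2}.$$
Apply Lemma 9 with size $\binom pl$.

**Upper bound.** Take $\eta=1/T$, so that $|\mathcal N|\le(3T)^p$ and $\beta=O(p\log T)$. Work in $L^2(\mu_0)$. The likelihood ratio $\Lambda_\theta(x)=\exp(\langle\theta,x\rangle-\|\theta\|_2^2/2)$ has a degree-$j$ Hermite component of squared norm $\|\theta\|_2^{2j}/j!$.

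Let $\Pi$ be the projection onto polynomials of degree at most $l$, which has rank $\binom{p+l}l$. Put $\Pi^\perp=\mathrm{Id}-\Pi$ and $z=(l!)^{-1/2}\le(l/3)^{-l/2}$. Then $\|\Pi\Lambda_\theta\|^2\le e$ and $\|\Pi^\perp\Lambda_\theta\|\le z$. With $\theta_k$ and $\theta_*$ the means of $\mu_k$ and $\mu_*$, define
$$\psi_k=\frac{\sqrt\beta}4\big(\Pi+z^{-1}\Pi^\perp\big)(\Lambda_{\theta_k}-\Lambda_{\theta_*}),\qquad\phi_t=\frac4{\sqrt\beta}\big(\Pi+z\Pi^\perp\big)v_t .$$
We have $\langle\psi_k,\phi_t\rangle=e_t(\mu_k)$ and $\|\psi_k\|^2\le\beta(4e+4)/16\le\beta$. So Lemma 10 applies with $w=0$.

The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Bound the $\Pi$ block using its rank, and the $\Pi^\perp$ block using $\log\det(\mathrm{Id}+A)\le\mathrm{tr}A$. This gives
$$\Gamma\le\tbinom{p+l}l\log(1+16T)+16z^2T/\beta .$$
Therefore
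$$\sum_k\mathbb 1\{\mathcal E_k\}W_k\le\sqrt{18\beta T\tbinom{p+l}l\log(1+16T)}+17zT,$$
and (4) completes the proof. ∎
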